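# AN ORDER BARRIER FOR LINEAR ALGORITHMS WITH FINITE DEVIATION IN $L_p$, $1<p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery in $L_p(0,1)$ of functions with $\|f^{(r)}\|_p\le1$ from $n$ freely chosen linear functionals. The minimal error of linear algorithms with finite deviation has order $n^{-r}$ for $p=1,2,\infty$, and order $n^{-1}$ for every other $p$. For these other $p$ and $r\ge3$, a linear algorithm that beats $n^{-1}$ by a certain power of $\log n$ errs by at least $cn^{-r}$ on some function that its data determine uniquely. The lower bounds extend, with $n^{1/d}$ in place of $n$, to classes in $d$ variables defined by a constant coefficient differential operator that maps onto $L_p$.

## 1. INTRODUCTION

Suppose a function $f$ with $\|f^{(r)}\|_p\le1$ is to be recovered in $L_p(0,1)$ from the values of $n$ linear functionals. Some data leave much uncertainty about $f$, and others leave little. The deviation of an algorithm, introduced by Wasilkowski and Woźniakowski [78], measures how well it exploits this. It is the supremum, over all data, of the ratio of its local error to the smallest possible local error.

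These authors asked for linear algorithms that have small deviation and are also optimal. They showed that in a Hilbert case the spline algorithm has all these properties. They also showed that, when the spline algorithm is unique, no other linear algorithm has finite deviation.

Their answers concern fixed information. A designer of algorithms may choose the functionals, and will usually accept the loss of a constant factor. This raises two questions.

(1.1) With the best choice of information, how fast can linear algorithms with finite deviation converge?

(1.2) Can a linear algorithm that converges faster at least be very accurate on the easiest functions, those determined by their data?

Linearity and finite deviation are each compatible with the optimal error $n^{-r}$. We prove that for $1<p<\infty$, $p\ne2$, they are jointly compatible only with error $n^{-1}$, whatever the smoothness $r$. For $p=1,2,\infty$ there is no loss of order. This answers (1.1).

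For $1<p<\infty$, $p\neq2$, and $r\ge3$, the answer to (1.2) is negative. If a linear algorithm has global error at most $cn^{-1}(\log 2n)^{-B}$, then it errs by at least $cn^{-r}$ on a function determined by its data. Here $c$ and $B$ depend only on $p$ and $r$. Thus, on an easiest function, it does no better in order than an optimal algorithm does on the hardest. For $r=2$ we prove this for algorithms of optimal order. Neither the exponent $1$ nor the exponent $r$ can be improved.

For the global optimality of linear and homogeneous algorithms see Packel [88] and Krieg and Kritzer [24]. Binev, Bonito, DeVore and Petrova [22] obtain locally near-optimal recovery by penalized minimization. Kon and Tempo [89] relate the linearity of spline algorithms to Hilbert structure. Konovalov [84] found that the order of approximation can drop when approximants must lie in the class. DeVore, Petrova, Siegel and Wojtaszczyk [26] show that enlarging the class by a constant factor typically removes that loss. In our problem no constant factor helps.

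The closest structural results are those of Ando [66] on contractive projections in $L_p$ and Lin [85] on linear metric projections. They offer another route to the lower bound for (1.1). They do not apply to (1.2), where the algorithm is close to the spline algorithm only in the weak norm that measures the error.

Our main lemma is a quantitative use of two known ideas. One is that powers of linear forms generate very general functions, as in the Plotkin–Rudin equimeasurability theorem; see Rudin [76]. The other is that a contractive projection is symmetric for many weighted scalar products. Both appear in Lancien, Randrianantoanina and Ricard [05].

Section 2 fixes the setting. Section 3 passes from a linear algorithm to a dual operator. Section 4 shows that the accuracy of this operator propagates from low to high frequencies. Section 5 derives the lower bounds in any dimension. Section 6 settles (1.1) for all $1\le p\le\infty$, and Section 7 is a summary.

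## 2. NOTATION AND BASIC CONCEPTS

Spaces are real unless we say otherwise. Let $\Omega\subset\mathbb R^d$ be a bounded open set containing $(0,1)^d$, and write $L_p=L_p(\Omega)$. Let $T$ be a differential operator of order $r\ge1$ with constant coefficients and formal adjoint $T^*$. Let $\mathfrak F_1\subset L_p$ be a linear space such that, with derivatives taken as distributions,

$$(2.1)\qquad T(\mathfrak F_1)=L_p .$$

We approximate, in the norm of $L_p$, the elements of

$$\mathfrak F_0=\{f\in\mathfrak F_1:\|Tf\|_p\le1\}.$$

The *univariate problem* is the case $\Omega=(0,1)$, $\mathfrak F_1=W^{r,p}(0,1)$, $Tf=f^{(r)}$.

An information operator $\mathfrak N$ consists of at most $n$ linear functionals on $\mathfrak F_1$, where $n\geq1$. They need not be continuous. An algorithm $\varphi$ maps $y=\mathfrak Nf$ into $L_p$. For $y\in\mathfrak N(\mathfrak F_0)$ put

$$U(y)=\{f\in\mathfrak F_0:\mathfrak Nf=y\},\qquad \operatorname{rad}U(y)=\inf_{g\in L_p}\sup_{f\in U(y)}\|f-g\|_p .$$

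The local error, global error and deviation are

$$e(\varphi,y)=\sup_{f\in U(y)}\|f-\varphi(y)\|_p,\qquad e(\varphi)=\sup_y e(\varphi,y),\qquad \operatorname{dev}(\varphi)=\sup_y\frac{e(\varphi,y)}{\operatorname{rad}U(y)} .$$

We take $0/0=1$ and $a/0=\infty$ for $a>0$. Remark 5.1 shows that the lower bounds do not rest on this convention.

A spline algorithm returns an element that minimizes $\|Tf\|_p$ subject to $\mathfrak Nf=y$. For upper bounds we use Theorems 2.2 and 5.1 of Wasilkowski and Woźniakowski [78], which give the following.

(2.2) If $\varphi(y)\in U(y)$ for all $y$, then $\operatorname{dev}(\varphi)\le2$.

(2.3) If $p=2$, $\ker\mathfrak N\cap\ker T=\{0\}$ and $T(\ker\mathfrak N)$ is closed, then the spline algorithm is linear and has deviation $1$.

**Definition 2.1**

An element $f\in\mathfrak F_0$ is *determined* iff $U(\mathfrak Nf)=\{f\}$. The *error on determined elements* is

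$$\eta(\varphi)=\sup\{\|f-\varphi(\mathfrak Nf)\|_p: f\text{ is determined}\},$$

with $\sup\emptyset=0$. ∎

Clearly $\eta(\varphi)\le e(\varphi)$. If

$$(2.4)\qquad e(\varphi,y)\le D\operatorname{rad}U(y)+\eta\quad\text{for all }y,$$

where $D$ is finite but arbitrarily large, then $\eta\ge\eta(\varphi)$. In particular, finite deviation implies $\eta(\varphi)=0$.

In Sections 3 to 5 we assume $1<p<\infty$ and $p\ne2$. We put

$$q=p/(p-1),\qquad J(t)=|t|^{q-1}\operatorname{sgn}t .$$

Positive constants $c,C$ may change from line to line. Unless indicated, they depend only on $p,d,T$ and $\Omega$.

## 3. LINEAR ALGORITHMS AND DUALITY

Fix a linear algorithm $\varphi$ with $\varepsilon=e(\varphi)<\infty$, and let $\eta=\eta(\varphi)$. Homogeneity gives

$$(3.1)\qquad \|f-\varphi(\mathfrak Nf)\|_p\le\varepsilon\|Tf\|_p,\qquad f\in\mathfrak F_1 .$$

**Lemma 3.1**

There are a space $G\subset L_q$ with $\dim G\le n$ and a linear map $Q:C_c^\infty(\Omega)\to G$ such that, for all $u\in C_c^\infty(\Omega)$ and $g\in G$,

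$$(3.2)\qquad \|u-Qu\|_q\le\varepsilon\|T^*u\|_q,$$

$$(3.3)\qquad \Big|\int(u-Qu)J(g)\Big|\le\eta\|T^*u\|_q\|g\|_q^{q-1},$$

$$(3.4)\qquad \|Qu\|_q\le\|u\|_q+\eta\|T^*u\|_q .$$

**Proof**

Let $G$ be the annihilator of $T(\ker\mathfrak N)$ in $L_q$. By (2.1), $\dim G\le n$. By (2.1) and (3.1), there is a unique $Ru\in L_q$ with

$$\int Ru\cdot Tf=\int\big(f-\varphi(\mathfrak Nf)\big)T^*u,\qquad f\in\mathfrak F_1 .$$

It depends linearly on $u$, and $\|Ru\|_q\le\varepsilon\|T^*u\|_q$. For $f\in\ker\mathfrak N$ the right side equals $\int u\,Tf$. Hence $Qu=u-Ru$ belongs to $G$, and (3.2) holds.

Let $g\in G$ with $\|g\|_q=1$, and choose $f$ with $Tf=J(g)$. Then $f\in\mathfrak F_0$. Any $f_1\in U(\mathfrak Nf)$ satisfies $\int g\,Tf_1=1$ and $\|Tf_1\|_p\le1$. The equality case of Hölder's inequality gives $Tf_1=Tf$. Applying (3.1) to $f-f_1$ gives $f_1=f$. Thus $f$ is determined, and the identity defining $Ru$ yields (3.3).

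Taking $g=Qu$ in (3.3) gives (3.4). ∎

Since $q\neq2$, superposition extends (3.3) to many other nonlinear functions of elements of $G$. Below, $|v|$ is the Euclidean norm, $\mathbb S^{m-1}$ is the unit sphere of $\mathbb R^m$, and $\mathcal L$ is the Laplace–Beltrami operator. Homogeneous functions are set to zero at the origin.

**Lemma 3.2**

Let $m\ge2$, $\mathbf g\in G^m$ and $u\in C_c^\infty(\Omega)$. Put $\Theta=\eta\|T^*u\|_q\,\||\mathbf g|\|_q^{q-1}$.

(i) If $H(v)=|v|^{q-4}P(v)$ for a cubic form $P$ on $\mathbb R^m$, then

$$\Big|\int(u-Qu)H(\mathbf g)\Big|\le C_P\Theta .$$

(ii) Let $q<2$ and $m=3$. If $H$ is odd, positively homogeneous of degree $q-1$, and smooth on $\mathbb S^2$, then for every $\rho>0$,

$$\Big|\int(u-Qu)H(\mathbf g)\Big|\le C\Theta\rho^{-q-1/2}\big(\|H\|_{L_2(\mathbb S^2)}+\rho^4\|\mathcal L^2H\|_{L_2(\mathbb S^2)}\big).$$

**Proof**

For $\mu\in L_2(\mathbb S^{m-1})$ let $\mathcal K\mu(v)=\int_{\mathbb S^{m-1}}J(a\cdot v)\mu(a)\,da$. This function is continuous and positively homogeneous of degree $q-1$. Fubini's theorem and (3.3) give

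$$(3.5)\qquad \Big|\int(u-Qu)\,\mathcal K\mu(\mathbf g)\Big|\le\Theta\|\mu\|_1 .$$

By the Funk–Hecke theorem, $\mathcal K$ multiplies spherical harmonics of degree $l$ by a number $\lambda_l$. These numbers are classical (see Rubin [98]), and we compute what we need. Apply $\mathcal K$ to $(a_1+ia_2)^l$ and evaluate at $(1,0,\dots,0)$. This gives $\lambda_l=A_lb_l$, where

$$A_l=\int_{\mathbb S^{m-1}}(a_1^2+a_2^2)^{(q-1+l)/2}da,\qquad b_l=\frac1{2\pi}\int_0^{2\pi}J(\cos t)\cos lt\,dt .$$

We have $A_l>0$ and $b_1>0$. Integrating the derivative of $|\cos t|^q\sin(l+1)t$ over a period gives

$$(3.6)\qquad b_{l+2}=\frac{q-1-l}{q+1+l}\,b_l .$$

Since $q\ne2$, both $\lambda_1$ and $\lambda_3$ are nonzero. On the sphere a cubic form is a sum of harmonics of degrees $1$ and $3$. So $H=\mathcal K\mu$ for some $\mu$, and (i) follows from (3.5).

In case (ii), (3.6) gives $|b_l|\ge cl^{-q}$ for odd $l$. Also

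$$A_l=2\pi\int_{-1}^1(1-x^2)^{(q-1+l)/2}dx\ge cl^{-1/2}.$$

Hence, for odd $l$,

$$|\lambda_l|^{-1}\le Cl^{q+1/2}\le C\rho^{-q-1/2}(1+\rho^4l^4).$$

Expand $H=\sum_{l\text{ odd}}H^{(l)}$ in harmonics and put $\mu=\sum H^{(l)}/\lambda_l$. Then $H=\mathcal K\mu$. Since $\mathcal LH^{(l)}=-l(l+1)H^{(l)}$, Parseval's identity and (3.5) prove (ii). ∎

## 4. MULTIPLICATION OF FREQUENCIES

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. Extend $Q$ linearly to complex functions. The estimates of Section 3 will be applied to real and imaginary parts. For $\omega\in\mathbb R^d$ put

$$u_\omega(x)=\chi(x)e^{2\pi i\omega\cdot x},\qquad z_\omega=Qu_\omega,\qquad R_\omega=u_\omega-z_\omega .$$

We measure the residual by

$$\delta(\omega)=\begin{cases}\|R_\omega\|_q,&q<2,\\[2pt] \big(\int\Phi(|R_\omega|)\big)^{1/2},&q>2,\end{cases}\qquad\text{where }\Phi(a)=a^2(\chi+a)^{q-2}.$$

For $k\ge1$ let $\delta^*(k)=\sup\{\delta(\omega):|\omega|_\infty\le k\}$. For these $\omega$ we have $|T^*u_\omega|\le Ck^r$. By (3.2) and Hölder's inequality, $\delta^*(k)$ is finite, and

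$$(4.1)\qquad \delta^*(k)\le C\varepsilon k^r\quad\text{if }\varepsilon k^r\le1 .$$

This bound allows the residual to grow like the $r$th power of the frequency. Our main lemma shows that for small $\eta$ it grows only linearly. Put

$$\gamma=\frac1{q+1}\ \text{ if }q<2,\qquad \gamma=\frac12\ \text{ if }q>2 .$$

In both cases $\gamma>1/3$.

**Lemma 4.1**

There is a constant $C_0\geq2$ with the following property. If $k\ge1$, $j$ is a positive odd integer, and $\theta=\eta(jk)^r\le1$, then

$$(4.2)\qquad \delta^*(jk)\le C_0\,j\,\delta^*(k)+C_0\,j^4\theta^\gamma .$$

**Proof**

Fix $\omega$ with $|\omega|_\infty\le k$. We must estimate $\delta(j\omega)$. For $0\le\nu\le j$ we have, using (3.4),

$$(4.3)\qquad \eta\|T^*u_{\nu\omega}\|_q\le C\theta,\qquad \|z_{\nu\omega}\|_q\le C .$$

All constants below are independent of $j$.

*Case $q<2$.* Define $\psi(z)=|z|\cos(j\arg z)$ on $\mathbb C$. This function is odd and has Lipschitz constant at most $j$. It satisfies $\psi(u_\omega)=u$, where $u=\operatorname{Re}u_{j\omega}$. We show that $Qu$ is close to $\psi(z_\omega)$.

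Write $v=(z,t)\in\mathbb C\times\mathbb R=\mathbb R^3$, and put

$$s(v)=t-\psi(z),\qquad \mathbf g=(z_\omega,Qu)\in G^3 .$$

Then

$$(4.4)\qquad s(\mathbf g)=\big(\psi(u_\omega)-\psi(z_\omega)\big)-(u-Qu),\qquad \|\psi(u_\omega)-\psi(z_\omega)\|_q\le j\delta(\omega).$$

We shall test this identity against a smoothed version of $J(s(\mathbf g))$.

Choose a smooth $\zeta_0:[0,1]\to[0,1]$ that is $0$ on $[0,1/6]$ and $1$ on $[1/3,1]$. Let

$$\tilde s(v)=t-\zeta_0(|z|/|v|)\psi(z).$$

This function is odd and smooth on $\mathbb S^2$, where its derivatives of order $i\le4$ are $O(j^i)$. Wherever $\tilde s\ne s$ we have $|z|\le|t|/2$. Hence $s$ and $\tilde s$ always have the same sign, and $|s|/3\le|\tilde s|\le3|s|$.

Choose a smooth even $\zeta:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Put

$$H_\rho(v)=J(\tilde s(v))\,\zeta\Big(\frac{\tilde s(v)}{\rho|v|}\Big).$$

Then $H_\rho=0$ for $\rho\ge2$. On the sphere, $H_\rho-H_{2\rho}=\rho^{q-1}F(\tilde s/\rho)$ for a fixed smooth odd function $F$ supported in $[-4,4]$. For $\rho<2$ the chain rule therefore gives

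$$|H_\rho-H_{2\rho}|+\rho^4|\mathcal L^2(H_\rho-H_{2\rho})|\le Cj^4\rho^{q-1}\quad\text{on }\mathbb S^2 .$$

The support of this difference lies in $\{|s|\le12\rho\}$, which has area at most $C\rho$. Indeed, in longitude $\vartheta$ and latitude $\tau$,

$$s=\sin\tau-\cos\tau\cos j\vartheta=A(\vartheta)\sin(\tau-\tau_0(\vartheta)),$$

with $A\ge1$ and $|\tau_0|\le\pi/4$.

Lemma 3.2(ii) and (4.3) now give

$$\Big|\int(u-Qu)(H_\rho-H_{2\rho})(\mathbf g)\Big|\le C\theta\rho^{-q-1/2}\,j^4\rho^{q-1}\rho^{1/2}=Cj^4\theta/\rho .$$

Let $0<\lambda\le1$ and sum over $\rho=\lambda,2\lambda,4\lambda,\dots$. We obtain

$$(4.5)\qquad \Big|\int(u-Qu)H_\lambda(\mathbf g)\Big|\le Cj^4\theta/\lambda .$$

By construction,

$$|H_\lambda|\le(3|s|)^{q-1},\qquad sH_\lambda\ge3^{1-q}\big(|s|^q-(6\lambda|v|)^q\big).$$

Multiply the identity in (4.4) by $H_\lambda(\mathbf g)$ and integrate. By (4.3) and (4.5),

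$$\|s(\mathbf g)\|_q^q\le Cj\delta(\omega)\|s(\mathbf g)\|_q^{q-1}+C\lambda^q+Cj^4\theta/\lambda .$$

Take $\lambda=\theta^{\gamma}$, or let $\lambda\to0$ if $\theta=0$. It follows that

$$\|s(\mathbf g)\|_q\le Cj\delta(\omega)+Cj^4\theta^\gamma .$$

By (4.4), the same bound holds for $u-Qu=\operatorname{Re}R_{j\omega}$. Replacing the cosine in $\psi$ by the sine gives it for $\operatorname{Im}R_{j\omega}$. This proves (4.2).

*Case $q>2$.* Abbreviate the index $\nu\omega$ to $\nu$, and put

$$\Delta_\nu=\delta(\nu\omega)^2,\qquad D_\nu=\operatorname{Re}\int\chi^{q-2}\,\overline{u_\nu}\,R_\nu .$$

We use the standard fact that, for complex $a$ and $b$, the quantity

$$\operatorname{Re}\big[(|a|^{q-2}\bar a-|b|^{q-2}\bar b)(a-b)\big]$$

lies between two positive constant multiples of $|a-b|^2(|a|+|a-b|)^{q-2}$. Apply it with $a=u_\nu$ and $b=z_\nu$. Lemma 3.2(i) gives $|\int R_\nu|z_\nu|^{q-2}\overline{z_\nu}|\le C\theta$, so

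$$(4.6)\qquad c\Delta_\nu-C\theta\le D_\nu\le C\Delta_\nu+C\theta .$$

We next compare $D_{\nu+1}$ with $D_\nu$ for $0\le\nu<j$. Let $0<t\le1$. Consider the functions

$$X=(u_0,u_1,tu_\nu,tu_{\nu+1}),\qquad Y=(z_0,z_1,tz_\nu,tz_{\nu+1}),$$

with values in $\mathbb R\times\mathbb C^3=\mathbb R^7$. For $v=(v_0,v_1,v_2,v_3)$ in this space let $W(v)=|v|^{q-4}v_0v_1$. Put

$$E=R_\nu\overline{z_{\nu+1}}-\overline{R_{\nu+1}}z_\nu=R_\nu\overline{u_{\nu+1}}-\overline{R_{\nu+1}}u_\nu .$$

The two expressions agree because the terms quadratic in the residuals cancel. The first expression, Lemma 3.2(i) and (4.3) give

$$(4.7)\qquad \Big|\int W(Y)E\Big|\le C\theta/t .$$

Since $W(X)=(2+2t^2)^{(q-4)/2}\chi^{q-2}e^{2\pi i\omega\cdot x}$, the second gives

$$(4.8)\qquad \operatorname{Re}\int W(X)E=(2+2t^2)^{(q-4)/2}(D_\nu-D_{\nu+1}).$$

Let $a=|R_\nu|+|R_{\nu+1}|$ and $b=|X-Y|$. Then $|E|\le\chi a$ and $\sqrt2\chi\le|X|\le2\chi$. We claim that

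$$(4.9)\qquad |W(X)-W(Y)|\,|E|\le Cab(\chi+b)^{q-2}\le C\big(t\Phi(a)+t^{-1}\Phi(b)\big).$$

For the first inequality use the mean value theorem if $b\le\chi$, and the bound $|W(v)|\le|v|^{q-2}$ if $b>\chi$. For the second, consider separately $b\le ta$ and $b>ta$.

We also have

$$b\le|R_0|+|R_1|+ta,\qquad \Phi(ta)\le t^2\Phi(a),\qquad \Phi(a_1+a_2)\le C(\Phi(a_1)+\Phi(a_2)).$$

Thus (4.7)–(4.9) imply

$$D_{\nu+1}-D_\nu\le Ct(\Delta_\nu+\Delta_{\nu+1})+Ct^{-1}(\Delta_0+\Delta_1+\theta).$$

Sum these inequalities from $0$ and use (4.6). For $\Delta=\max_{0\le\nu\le j}\Delta_\nu$ and a constant $C'\ge1$ we get

$$\Delta\le C'jt\,\Delta+C'jt^{-1}(\Delta_0+\Delta_1+\theta).$$

The choice $t=1/(2C'j)$ gives $\Delta\le Cj^2(\delta^*(k)^2+\theta)$. This proves (4.2). ∎

The next lemma says that the residuals cannot all be small once the frequencies greatly outnumber the functionals.

**Lemma 4.2**

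There are constants $c_1>0$ and $C_1\ge1$ with the following property. If $M$ is a positive integer, $\eta M^r\le1$ and $\delta^*(M)\le c_1$, then $M^d\le C_1n$.

**Proof**

Let $l,l'$ range over $\{0,\dots,M-1\}^d$, and let $\kappa=\int\chi$. Since $\|R_l\|_q\le\delta(l)^{\min(1,2/q)}$, we can choose $c_1$ so that $\|R_l\|_q\le\kappa/4$.

Apply (3.4) to $\sum_l\pm u_l$ and average the $q$th powers over all signs. Khintchine's inequality gives

$$\Big\|\Big(\sum_l|z_l|^2\Big)^{1/2}\Big\|_q\le C(1+\eta M^r)M^{d/2}\le CM^{d/2}.$$

Hence, for a sufficiently large constant $K$, the set

$$Z=\Big\{x\in(0,1)^d:\sum_l|z_l(x)|^2\le KM^d\Big\}$$

has measure at least $1-\kappa/4$.

The matrix $\Gamma_{ll'}=\int_Zz_l(x)e^{-2\pi il'\cdot x}dx$ has rank at most $n$, because every $z_l$ lies in $G+iG$. Bessel's inequality gives $\sum_{l,l'}|\Gamma_{ll'}|^2\le KM^d$. Moreover,

$$\operatorname{Re}\Gamma_{ll}\ge\int_Z\chi-\|R_l\|_q\ge\kappa/2 .$$

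The standard inequality $|\operatorname{tr}\Gamma|^2\le\operatorname{rank}\Gamma\cdot\sum|\Gamma_{ll'}|^2$ yields $(\kappa M^d/2)^2\le nKM^d$. ∎

## 5. THE ORDER BARRIER

**Theorem 5.1**

Let $1<p<\infty$, $p\ne2$, and let $T$ of order $r$ satisfy (2.1). There are $c,B>0$ such that the following hold for every linear algorithm $\varphi$ using at most $n$ linear functionals.

(i) If $e(\varphi)\le cn^{-1/d}$, then $\eta(\varphi)\ge cn^{-(r+12)/d}$. Consequently,

$$\operatorname{dev}(\varphi)<\infty\quad\text{implies}\quad e(\varphi)>cn^{-1/d}.$$

(ii) If $r\ge3$ and $e(\varphi)\le cn^{-1/d}(\log2n)^{-B}$, then

$$\eta(\varphi)\ge cn^{-r/d}.$$

(iii) Let $r=2$. For every $A>0$ there are $c_A,n_A>0$ such that $n\ge n_A$ and $e(\varphi)\le An^{-2/d}$ imply $\eta(\varphi)\ge c_An^{-2/d}$.

**Proof**

Let $M=3^m$ be the smallest power of three with $M^d>C_1n$. Then $m\ge1$, and $M$ is of order $n^{1/d}$. Put $\theta=\eta M^r$. If $\theta>1$, all three lower bounds on $\eta$ hold. Assume $\theta\le1$. Lemma 4.2 gives

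$$(5.1)\qquad \delta^*(M)>c_1 .$$

Let $j\le M$ be a power of three with $\varepsilon(M/j)^r\le1$. By (4.1) and (4.2),

$$(5.2)\qquad c_1<Cj\varepsilon(M/j)^r+C_0j^4\theta^\gamma .$$

For (i), take $j=M$. If $c$ is small, the first term on the right is at most $c_1/2$. Since $1/\gamma<3$, we get $\theta\ge cM^{-12}$, as required.

For (iii), the first term is at most $CA/j$. Fix $j$, depending on $A$, so large that this is at most $c_1/2$ and $\varepsilon(M/j)^2\le1$. For large $n$ we have $j\le M$. Then (5.2) bounds $\theta$ below by a positive constant depending on $A$.

For (ii) we apply Lemma 4.1 in several stages. The term containing $\eta$ is smaller at lower frequencies, so the stages there can be longer. Since $r\ge3$, the number $\beta=r\gamma-1$ is positive. Define

$$m_0=0,\qquad m_{i+1}=\min\{m,\ \lfloor(1+\beta/8)m_i\rfloor+1\},$$

and let $I$ be the first index with $m_I=m$. For $1\le i<I$ we have

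$$(5.3)\qquad m_i\ge(1+\beta/8)^{i-1}.$$

In particular, $C_0^I\le Cm^B$ for a constant $B$.

Put $x_i=3^{m_i}\delta^*(3^{m-m_i})$. Apply (4.2) with

$$k=3^{m-m_{i+1}},\qquad j=3^{m_{i+1}-m_i}\le3\cdot3^{\beta m_i/8}.$$

Here $\eta(jk)^r=3^{-rm_i}\theta$. After multiplication by $3^{m_i}$ we obtain

$$x_i\le C_0x_{i+1}+81C_0\,3^{-\beta m_i/2}\theta^\gamma,\qquad 0\le i<I .$$

By (5.3), the sum $\sum_{i<I}C_0^{i+1}3^{-\beta m_i/2}$ is bounded independently of $m$. By (4.1), $x_I\le CM\varepsilon$. Iteration and (5.1) give

$$c_1<x_0\le Cm^BM\varepsilon+C\theta^\gamma .$$

Under the hypothesis of (ii), with $c$ small, the first term is at most $c_1/2$. Hence $\theta$ is bounded below by a positive constant. ∎

The same lower bounds hold for the additive term in (2.4), however large $D$ is.

**Remark 5.1**

The failure also occurs at data of positive radius. Let $f$ be determined and $y=\mathfrak Nf$. Since $\ker\mathfrak N\ne\{0\}$, we have $\|Tf\|_p=1$, and $U((1-t)y)$ has positive radius for $0<t\le1/2$.

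Every $f_1\in U((1-t)y)$ satisfies $\|Tf_1\|_p\ge1-t$, since otherwise $f_1/(1-t)$ would be a second element of $U(y)$. Apply this to midpoints. The uniform convexity of $L_p$ and (3.1) give

$$\operatorname{rad}U((1-t)y)\le Ce(\varphi)\,t^{1/\max(2,p)}.$$

On the other hand, $e(\varphi,(1-t)y)\ge\frac12\|f-\varphi(y)\|_p$. So $\eta(\varphi)>0$ makes the deviation infinite even if data of radius zero are left out of its definition.

Suppose further that $r\ge2$, $e(\varphi)\le An^{-r/d}$ and $n$ is large. Then Theorem 5.1 supplies $y$ with

$$\frac{e(\varphi,(1-t)y)}{\operatorname{rad}U((1-t)y)}\ge c_A\,t^{-1/\max(2,p)},\qquad 0<t\le1/2,$$

where $c_A>0$ does not depend on $n$. ∎

**Example 5.1**

Let $\Omega=(0,1)^d$ and $T=\partial_1^k\cdots\partial_d^k$ with $k\geq1$. Let $\mathfrak F_1=I_1^k\cdots I_d^k(L_p)$, where $I_\nu$ is integration from $0$ in the variable $x_\nu$. The construction of Smolyak [63] gives linear algorithms with error $n^{-k}$ up to a power of $\log n$. For $1<p<\infty$, $p\neq2$, linear algorithms with finite deviation have error at least $cn^{-1/d}$, for every $k$.

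This order is attained. Take as information the averages of $Tf$ over $m^d$ congruent cubes. Return the element $\sigma\in\mathfrak F_1$ with $T\sigma=E_1\cdots E_dTf$, where $E_\nu$ averages over the $m$ subintervals in $x_\nu$. This algorithm is linear. Jensen's inequality and (2.2) show that its deviation is at most $2$.

The operators $I_\nu$ and $E_\nu$ are contractions, operators in different variables commute, and $\|I_\nu(\mathrm{Id}-E_\nu)\|\le2/m$. Telescoping $\mathrm{Id}-E_1\cdots E_d$ bounds the error by $2d/m$. ∎

## 6. LINEAR ALGORITHMS IN THE UNIVARIATE CASE

For the univariate problem let $e_n^{\rm dev}$ be the infimum of $e(\varphi)$ over all information operators with at most $n$ functionals and all linear algorithms with finite deviation.

**Theorem 6.1**

Let $r\ge1$ and $1\le p\le\infty$. As $n\to\infty$,

$$e_n^{\rm dev}\asymp\begin{cases}n^{-r}&\text{if }p\in\{1,2,\infty\},\\ n^{-1}&\text{otherwise.}\end{cases}$$

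These orders are attained with deviation $1$ if $p=2$, with deviation at most $1+\tau$ for any fixed $\tau>0$ if $p\in\{1,\infty\}$, and with deviation at most $2$ otherwise.

**Proof**

*Lower bounds.* Take $n+1$ disjoint translates of a fixed smooth bump scaled to length $1/(n+1)$. Some nonzero linear combination $h$ lies in $\ker\mathfrak N$, and $\|h\|_p=c(n+1)^{-r}\|h^{(r)}\|_p$. Since $h$ and $-h$ have the same data, every algorithm has error at least $c(n+1)^{-r}$. For $p\notin\{1,2,\infty\}$, Theorem 5.1(i) gives the bound $c/n$.

*The case $1<p<\infty$.* Use the values $f^{(k)}(0)$, $k<r$, and the averages of $f^{(r)}$ over $m$ equal cells. Return the function $\sigma$ with the same data whose $r$th derivative is constant on each cell. This algorithm is linear, and has deviation at most $2$ by Jensen's inequality and (2.2). The function $(f-\sigma)^{(r-1)}$ vanishes at all nodes, and the lower derivatives vanish at $0$. Hence

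$$\|f-\sigma\|_p\le\|(f-\sigma)^{(r-1)}\|_p\le2/m .$$

*The case $p=2$.* Use the values $f^{(k)}(i/m)$ for $k<r$ and $0\le i\le m$. Piecewise Taylor approximation has error at most $m^{-r}$. By (2.3), the spline algorithm is linear and has deviation $1$, so its error is no larger.

*Preparation for $p=1,\infty$.* Let $\Pi f$ be the Taylor polynomial of $f$ at $0$ of degree less than $r$. Then

$$f=\Pi f+\int_0^1f^{(r)}(t)K_t\,dt,\qquad K_t(x)=\frac{(x-t)_+^{r-1}}{(r-1)!}.$$

Divide $[0,1]$ into $m$ equal cells. Obtain $\tilde K_t$ from $K_t$ by setting it to zero on the cell containing $t$. Both $\Pi f$ and $\tilde K_t$ lie in the $rm$-dimensional space of piecewise polynomials of degree less than $r$. Moreover,

$$(6.1)\qquad \|K_t-\tilde K_t\|_1\le\frac{m^{-r}}{r!},\qquad \sup_x\int_0^1|K_t(x)-\tilde K_t(x)|\,dt\le\frac{m^{-r}}{r!}.$$

Any linear map $\mathcal A$ into this space defines a linear algorithm with at most $rm$ functionals. The information is the coordinate vector of $\mathcal Af$, and the output is $\mathcal Af$.

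Let $w(t)=\int_0^1K_t(x)\,dx=(1-t)^r/r!$. For large $m$ put

$$L=\lfloor\tau m^r/2\rfloor,\qquad \rho=\frac1{r!\,L},$$

and choose $0=t_0<\dots<t_L=1$ with $w(t_{i-1})-w(t_i)=\rho$.

*The case $p=\infty$.* Let

$$\mathcal Af=\Pi f+\int_{t_1}^1f^{(r)}(t)\tilde K_t\,dt .$$

Since $\|\int_0^{t_1}K_t\,dt\|_\infty=\rho$, (6.1) gives $e(\varphi)\le\rho+m^{-r}/r!$.

Given $f\in U(y)$, keep $\Pi f$ and replace $f^{(r)}$ on $[0,t_1]$ by $1$ or by $-1$. The two resulting functions lie in $U(y)$ and are $2\rho$ apart. Thus $\operatorname{rad}U(y)\ge\rho$ for every $y$, and

$$\operatorname{dev}(\varphi)\le1+Lm^{-r}\le1+\tau .$$

*The case $p=1$.* Choose $s_i$ with $w(s_i)=w(t_i)+\rho/2$, and let

$$\mathcal Af=\Pi f+\sum_{i=1}^La_i\tilde K_{s_i},\qquad a_i=\int_{t_{i-1}}^{t_i}f^{(r)} .$$

Since $K_t(x)$ is monotone in $t$, we have $\|K_t-K_s\|_1=|w(t)-w(s)|$. Hence (6.1) gives $e(\varphi)\le\rho/2+m^{-r}/r!$.

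Given $f\in U(y)$, we have $\sum|a_i|\le1$. Choose $b_i^\pm\ge0$ with

$$b_i^+-b_i^-=a_i,\qquad \sum_i(b_i^++b_i^-)=1 .$$

Let $f_1$ satisfy $\Pi f_1=\Pi f$. In each interval $[t_{i-1},t_i]$, let $f_1^{(r)}$ consist of a nonnegative bump of integral $b_i^+$ near the left end and a nonpositive bump of integral $-b_i^-$ near the right end. Define $f_2$ in the same way with the ends interchanged.

Both functions lie in $U(y)$. As the bumps shrink to the ends,

$$\int_0^1(f_1-f_2)=\int_0^1\big(f_1^{(r)}-f_2^{(r)}\big)w\ \longrightarrow\ \rho .$$

Thus $\operatorname{rad}U(y)\ge\rho/2$ for every $y$, and

$$\operatorname{dev}(\varphi)\le1+2Lm^{-r}\le1+\tau .$$

In both endpoint cases $e(\varphi)=O(m^{-r})$ for fixed $\tau$. ∎

**Remark 6.1**

The three exceptional exponents escape the barrier for two different reasons. For $p=2$ the map $J$ is linear, so $\lambda_3=0$ in Lemma 3.2. For $p=1$ and $p=\infty$ the unit ball has flat faces, and our information makes all data almost equally hard. Splines for this information are not unique, so the uniqueness hypothesis in Theorem 4.1 of Wasilkowski and Woźniakowski [78] fails. ∎

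**Remark 6.2**

Both powers of $n$ in Theorem 5.1(ii) are sharp for the univariate problem. The first algorithm in the proof above has $e(\varphi)=O(n^{-1})$ and $\eta(\varphi)=0$. Piecewise Taylor approximation is linear and has $\eta(\varphi)\le e(\varphi)=O(n^{-r})$.

For the latter information, any algorithm with $\varphi(y)\in U(y)$ has deviation at most $2$ and error $O(n^{-r})$. The loss of order therefore comes from requiring linearity and finite deviation together. ∎

## 7. SUMMARY

For the univariate problem with $r\ge2$, linear algorithms with finite deviation attain the optimal order iff $p\in\{1,2,\infty\}$. For all other $p$ their best order is $n^{-1}$, even with freely chosen information. This answers (1.1).

For these other $p$ and $r\ge3$, consider the smallest error on determined elements among linear algorithms with $n$ functionals and global error at most $\varepsilon$. For large $n$ it is zero when $\varepsilon\ge Cn^{-1}$. It has exact order $n^{-r}$ throughout the range

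$$Cn^{-r}\le\varepsilon\le cn^{-1}(\log2n)^{-B}.$$

This answers (1.2) up to the logarithmic factor.

We have not decided whether that factor can be removed. For $r=2$ the sharp bound on determined elements is proved only for algorithms of optimal order. The lower bounds of Section 5 use the assumption that $T$ maps onto $L_p$.
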